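# The price of a random number of tests in multiple testing of local maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** When peaks are detected by testing the heights of local maxima, the number of tests is random. Existing guarantees replace it by its mean as the search space grows with the noise held fixed. We determine when this step is valid uniformly in the noise. Consider one-dimensional stationary Gaussian noise with given spectral moments of orders 0, 2 and 4 and a given, large enough, dependence range. The step is valid if and only if the record length grows faster than the logarithm of the sixth spectral moment. The same condition characterizes uniform asymptotic validity of the Bonferroni procedure, at all levels $\alpha$, under the complete null. Without it, the worst familywise error rate under that null tends, for long records and ranges, to exactly $1-e^{-\alpha/\kappa}$, where $\kappa$ is the correlation between height and negative curvature. For sufficiently sparse peaks, however strong, the false discovery rate of the Benjamini–Hochberg procedure can exceed any number below $\min(1,\alpha/\kappa)$. In every dimension, the probability of error under the complete null can be arbitrarily close to one. The examples rest on a smooth perturbation that inflates the expected number of local maxima but leaves the observed number almost unchanged.

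## 1. Introduction

A procedure that tests features found in the data does not know in advance how many tests it will perform. The STEM algorithm of Schwartzman, Gavrilov and Adler (2011) is a basic example. It smooths a noisy record, assigns each local maximum a $p$-value from the height distribution of noise maxima, and corrects for the number of maxima observed. Its analysis uses ergodicity to replace that number by its expectation as the record length $L$ grows.

The same step underlies the extensions to random fields [Cheng and Schwartzman (2017)] and change points [Cheng, He and Schwartzman (2020)]. These add rates of convergence, but for a fixed noise distribution. Green and Taylor (2025) control a ratio of expected counts, for which the issue does not arise. Since the one-dimensional algorithm uses only three spectral moments of the noise, one might expect a guarantee depending only on these moments, the dependence range and $L$.

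This paper shows that there is no such guarantee and identifies the missing quantity. For noise of fixed, large enough range, the number of maxima concentrates uniformly around its mean exactly when $\log\lambda_6=o(L)$, where $\lambda_6$ is the variance of the third derivative. When instead $L=o(\log\lambda_6)$, the noise can imitate another noise that has fewer and higher maxima. The $p$-values are then calibrated to maxima that almost never occur. We find the resulting worst familywise error rate (FWER) under the complete null and bound the worst false discovery rate (FDR) from below. The noise in these examples depends on $L$, so they limit the fixed-noise theorems without contradicting them.

The sufficiency of the condition is a quantitative form of the variance criterion of Cramér and Leadbetter (1967) and Geman (1972); see Assaf, Buckley and Feldheim (2023) for variance asymptotics of a fixed process. The main contribution is necessity, which does not follow from a large variance. The construction borrows an idea from Takagi-type functions, whose slopes perform a random walk across scales. Almost all their level sets are finite although the mean cardinality is infinite [Buczolich (2008), Allaart (2013)]. It also uses the size-biased view of branching processes [Lyons, Pemantle and Peres (1995)].

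Dobriban (2026) and Lei (2026) recently showed that Gaussian correlation can inflate the FDR of the Benjamini–Hochberg (BH) procedure for a fixed set of tests. The mechanism here is different. The dependence has finite range, and the failure comes from the randomness of the set of tests.

## 2. Theory

### 2.1. The model

All processes are taken after smoothing. We observe $y=\mu+z$ on $[0,L]$, where $z$ is a zero-mean stationary Gaussian process with $C^3$ paths. Write $\lambda_{2k}=\operatorname{var}z^{(k)}(0)$ and choose units so that $\lambda_0=\lambda_2=1$. For $0<\kappa<1$, let $\mathcal N(\kappa,R,\Lambda)$ be the class of such processes with
$$\lambda_4=\kappa^{-2},\qquad \lambda_6\le\Lambda,\qquad \operatorname{cov}[z(0),z(t)]=0\ \text{ for }|t|\ge R .$$
Throughout, $\kappa$ and $R$ are fixed, while $\Lambda=\Lambda_L\in[1,\infty]$ may vary. The lower bounds need some room in the class:

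**(C1)** There is a $C^\infty$ process $z_0\in\mathcal N(\kappa_0,R_0,\infty)$ with $\kappa_0>\kappa$ and $R_0<R$.

This holds for all large $R$, with $\kappa_0\to1$ as $R\to\infty$. Indeed, if $r$ is a smooth compactly supported correlation function, the spectral moments of $\cos(t)r(t/R')$ tend to 1 as $R'\to\infty$.

Every $C^\infty$ member of the class is the result of kernel smoothing. The unimodal kernel $w(t)=\frac32(1-|t|)_+^2$ has Fourier transform $\hat w(\omega)=6(\omega-\sin\omega)/\omega^3\asymp(1+\omega^2)^{-1}$. Dividing the spectral density of $z$ by $\hat w^2$ therefore gives a smooth stationary ergodic Gaussian noise whose convolution with $w$ has the law of $z$.

The signal is either zero (the *complete null*) or a train of strong peaks:

**(C2)** $\mu(t)=\sum_{j=1}^Ja_jh(t-\tau_j)$, with disjoint supports in $[0,L]$. The fixed shape $h\in C^2(\mathbb R)$ is positive on $(0,B)$, zero elsewhere, and convex near $0$ and $B$. It has one critical point $t_*$ in $(0,B)$, and $\ddot h(t_*)<0$. As $L\to\infty$, $J/L\to A\in(0,1/B)$ and $\min_ja_j\to\infty$, at any rate.

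### 2.2. The STEM algorithm

The local maxima of $z$ have intensity $\nu=1/(2\pi\kappa)$. Their Palm height distribution has right tail
$$F_\kappa(u)=1-\Phi\Big(\frac u{\sqrt{1-\kappa^2}}\Big)+\kappa e^{-u^2/2}\,\Phi\Big(\frac{\kappa u}{\sqrt{1-\kappa^2}}\Big)\sim\kappa e^{-u^2/2}\quad(u\to\infty)\tag{1}$$
[Cramér and Leadbetter (1967), Chapter 11]. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Put $\nu_0=1/(2\pi\kappa_0)$.

**Algorithm 1** [Schwartzman, Gavrilov and Adler (2011)].

1. Find the $\tilde m$ local maxima of $y$ in $(0,L)$.
2. Give the maximum at $t$ the $p$-value $F_\kappa(y(t))$.
3. Apply Bonferroni or BH at level $\alpha$ to these $\tilde m$ values.

Bonferroni rejects the $p$-values below $\alpha/\tilde m$. BH rejects the $D$ smallest, where $D$ is the largest $i$ with $p_{(i)}<i\alpha/\tilde m$.

### 2.3. Error definitions

The support of peak $j$ before smoothing is $\tau_j+S$, where $S\subset[0,B]$ is a fixed interval with $t_*$ in its interior. A discovery is false if it lies outside all these supports. If $V$ of the $D$ discoveries are false, then $\mathrm{FWER}=\mathrm P(V\ge1)$, $\mathrm{FDP}=V/(D\vee1)$ and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.

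### 2.4. The number of tests

Under the complete null, let $W_L=\tilde m/\mathrm E\tilde m=\tilde m/(\nu L)$.

**Theorem 2.** *Assume the complete null.*

*(i) For $L\ge R$ and $z\in\mathcal N(\kappa,R,\Lambda)$,*
$$\operatorname{var}W_L\le160\,\frac RL\,\big[1+\log_+(R^2\kappa^2\Lambda)\big].$$

*(ii) Assume (C1) and let $c>0$. For all large $L$ there is a $C^\infty$ process $z_L\in\mathcal N(\kappa,R,e^{cL})$, defined jointly with $z_0$, with the following properties. With probability tending to one, $\sup_{[0,L]}|z_L-z_0|\le1/L$, and each local maximum of $z_0$ in $(0,L)$ has its own local maximum of $z_L$ in $(0,L)$ within $1/L$ in location and height. For every $\delta>0$, the number of local maxima of $z_L$ satisfies*
$$\limsup_{L\to\infty}\mathrm P\{\tilde m>(\nu_0+\delta)L\}\le\inf_{T>0}\frac{1-e^{-T}}{1-e^{-Kc\delta T^2}},\tag{2}$$
*where $K>0$ depends only on $\kappa$ and $\kappa_0$.*

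The proof is given in Sections 4.1 and 4.2. The right side of (2) is always less than one, as large $T$ shows, and $\nu_0<\nu$. Thus, under (C1),
$$W_L\to1\text{ in probability, uniformly over }\mathcal N(\kappa,R,\Lambda_L)\iff\log\Lambda_L=o(L).$$
Taking $T=(Kc\delta)^{-1/2}$ bounds (2) by $2(Kc\delta)^{-1/2}$. If $(\log\Lambda_L)/L\to\infty$, letting $c$ grow slowly therefore gives $z_L\in\mathcal N(\kappa,R,\Lambda_L)$ with the same closeness to $z_0$ and
$$W_L\to\kappa/\kappa_0\quad\text{in probability}.\tag{3}$$

Informally, $z_L$ is $z_0$ plus $n$ small ripples at widely separated frequencies. Each ripple replaces every critical point by a random set of nearby critical points, so these form a branching process. The ripples together contribute a fixed amount to $\lambda_4$, and hence to the mean count. That contribution comes from very rare, very large families, which appear only when $L$ reaches order $n\log n$. This is also the order of $\log\lambda_6$.

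### 2.5. Control of FWER

Let $\mathrm{FWER}_L^*$ be the supremum over $\mathcal N(\kappa,R,\Lambda_L)$ of the FWER of the Bonferroni procedure under the complete null.

**Theorem 3.** *(i) Always $\limsup\mathrm{FWER}^*_L\le1-e^{-\alpha/\kappa}$. If $\log\Lambda_L=o(L)$, then $\limsup\mathrm{FWER}^*_L\le1-e^{-\alpha}$.*

*(ii) If (C1) holds and $\log\Lambda_L\ne o(L)$, then $\limsup\mathrm{FWER}^*_L>\alpha$ for all sufficiently small $\alpha$.*

*(iii) If (C1) holds and $(\log\Lambda_L)/L\to\infty$, then $\liminf\mathrm{FWER}^*_L\ge1-e^{-\alpha\kappa_0/\kappa}$.*

The proof is given in Section 4.3. Since $\kappa_0\to1$ as $R\to\infty$, the bounds in (i) and (iii) meet. The worst effect of the random number of tests is to turn level $\alpha$ into level $\alpha/\kappa$.

### 2.6. Control of FDR

**Theorem 4.** *Assume (C2) and apply the BH procedure. Suprema are over $\mathcal N(\kappa,R,\Lambda_L)$.*

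*(i) If $\log\Lambda_L=o(L)$, then $\sup\mathrm P(\mathrm{FDP}>\alpha)\to0$, so that $\limsup\sup\mathrm{FDR}\le\alpha$.*

*(ii) Assume (C1) and let $0<\theta<\min(1,\alpha\kappa_0/\kappa)$. The following holds for every sufficiently small $A>0$. If $\log\Lambda_L\ne o(L)$, then $\limsup\sup\mathrm P(\mathrm{FDP}>\theta)>0$. If $(\log\Lambda_L)/L\to\infty$, then $\sup\mathrm P(\mathrm{FDP}>\theta)\to1$, so that $\liminf\sup\mathrm{FDR}\ge\theta$.*

The proof is given in Section 4.4. The amplitudes may grow arbitrarily fast, so no strong signal assumption removes the failure.

**Example 5.** The Gaussian autocorrelation model has $\kappa=1/\sqrt3$. At $\alpha=0.05$, other noises with the same three moments give an FWER above $0.08$. For $\kappa=0.1$ the worst limiting FWER is about $0.39$. For $\kappa\le0.05$ the FDR can be arbitrarily close to one.

### 2.7. Higher dimensions

In $\mathbb R^d$, Algorithm 1 uses the exact Palm height distribution of the noise field [Cheng and Schwartzman (2017)].

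**Theorem 6.** *Let $d\ge1$ and $\alpha,\zeta\in(0,1)$. There are a cube in $\mathbb R^d$ and a $C^\infty$ stationary isotropic Gaussian noise of finite range for which, under the complete null, both procedures make a false discovery with probability greater than $1-\zeta$.*

The proof is given in Section 4.5.

## 3. Discussion

The results cut both ways. No guarantee at the nominal level can be based on $\lambda_0,\lambda_2,\lambda_4$ and the range alone. Estimating these moments does not expose the problem, since the empirical second moments of $z,\dot z,\ddot z$ have relative variance at most $4R/L$ throughout the class. On the other hand, the missing condition is mild: a failure on a long record requires $\lambda_6$ to be exponentially large in $L$.

Comparing $\tilde m$ with $\nu L$ on a noise-only record of the same length would expose the processes in (3). Under the complete null, dividing $\alpha$ by $\nu L$ in place of $\tilde m$ controls the FWER for every $L$, by Markov's inequality.

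Two questions are not settled here. One is whether $\min(1,\alpha/\kappa)$ also bounds the limiting FDR from above. The other is the sharp record length when $d\ge2$.

## 4. Technical details

### 4.1. Supporting results

We use the following standard facts.

*Kac–Rice formula* [Azaïs and Wschebor (2009), Chapters 3 and 6]. Let $f:\mathbb R^d\to\mathbb R^d$ be Gaussian with nondegenerate values and $C^2$ paths ($C^1$ if $d=1$). Its zeros are almost surely nondegenerate, and
$$\mathrm E\sum_{f(t)=0}w(t)=\int\mathrm E\big[|\det\nabla f(t)|\,w(t)\mid f(t)=0\big]\,p_{f(t)}(0)\,dt .$$
The weight $w(t)\ge0$ may be a function of the values at $t$ of continuous fields jointly Gaussian with $f$, or a bounded continuous functional of their paths. The analogous double integral gives the second factorial moment.

*Rice's bound.* For $z$ as in Section 2.1, $\mathrm P(\max_{[0,l]}z>u)\le1-\Phi(u)+le^{-u^2/2}/(2\pi)$.

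*Limit law of the maximum* [Leadbetter, Lindgren and Rootzén (1983), Section 8.2; Piterbarg (1996)]. Fix a smooth stationary Gaussian field of finite range. If the expected number of its local maxima above $u_L$ in $[0,L]^d$ tends to $x$, then its maximum there is at most $u_L$ with probability tending to $e^{-x}$.

**Lemma 7.** *Let $z\in\mathcal N(\kappa,R,\infty)$, let $f$ be $z$ or $\dot z$, and let $m_0,m_2,m_4$ be the variances of $f,\dot f,\ddot f$. Let $U$ count the zeros $t\in[0,L]$ of $f$ that satisfy a given condition on $(t,z(t),\dot f(t))$. For $L\ge R$,*
$$\operatorname{var}U\le4LR\ell\,m_2/m_0,\qquad\ell=1+\log_+(R^2m_4/m_2).$$

*Proof.* Let $\rho$ be the correlation function of $f$. For $0<t\le R$ put $j=\lceil R/t\rceil$. With suitable signs, consecutive terms of the sequence $\pm f(it)/\sqrt{m_0}$, $0\le i\le j$, are at $L^2$ distance $\sqrt{2(1-|\rho(t)|)}$. The first and last are at distance $\sqrt2$. Hence
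$$\sqrt{1-|\rho(t)|}\ge1/j\ge t/(2R).$$
The density of $(f(0),f(t))$ at the origin is therefore at most $R/(\pi m_0t)$. Taking $t=R/j\to0$ in the first inequality shows that the number $N$ of zeros in $[0,R]$ has mean $\mathrm EN=(R/\pi)\sqrt{m_2/m_0}\ge\sqrt2/\pi$.

Given $f(0)=f(t)=0$, both $\dot f(0)$ and $\dot f(t)$ are centered with variance at most $\min(m_2,t^2m_4)$. To see the second bound, subtract $[f(t)-f(0)]/t$. By the Kac–Rice formula and the Cauchy–Schwarz inequality,
$$\mathrm EN(N-1)\le\frac{2R^2}{\pi m_0}\int_0^R\frac{\min(m_2,t^2m_4)}t\,dt\le\pi\ell(\mathrm EN)^2 .$$
Thus $\mathrm EN^2\le6\ell(\mathrm EN)^2$. Cover $[0,L]$ by at most $2L/R$ cells of length $R$. Nonadjacent cells are independent, so $\operatorname{var}U\le3(2L/R)\mathrm EN^2$, which gives the claim. ∎

*Proof of Theorem 2(i).* Take $f=\dot z$, divide by $(\nu L)^2$, and note that $16\pi^2<160$. ∎

### 4.2. The number of tests

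Let $G$ be white noise convolved with a $C^\infty$ function supported in $[0,1]$. Put $g=\dot G$, scaled so that $\operatorname{var}\dot g=1$. For $x\ne0$, define the *children* of $x$ to be the slopes $x+\dot g(s)$ at the zeros $s\in\mathbb R$ of $xs+g(s)$. Since $g(s)$ and $\dot g(s)$ are independent, the Kac–Rice formula gives, for $w\ge0$ and a standard normal $Z$,
$$\mathrm E\sum_{\text{children }x'}w(x')=\frac{\mathrm E[|x+Z|\,w(x+Z)]}{|x|}.\tag{4}$$

In particular, $\sum1/|x'|$ is conserved in mean. The next lemma exploits its large fluctuations to pay for the growth in the number of zeros. The logarithm in $\beta$ is what makes Theorem 2 sharp.

**Lemma 8.** *There are $c_*,\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ and $\beta=c_*\tau^2\log(1/\tau)$, there is an even function $\psi$ such that, for all $x\ne0$,*
$$\beta\le\psi(x)\le\beta+\frac{2\tau}{|x|},\qquad|\dot\psi(x)|\le\frac1{x^2},\qquad\mathrm E\exp\Big(-\sum_{\text{children }x'}\psi(x')\Big)\ge e^{-\psi(x)}.$$

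*Proof.* Define
$$q(x)=|x|+1-e^{-|x|}+6e^{-x^2/2},\qquad\psi(x)=\frac{\tau+\beta q(x)}{|x|}.$$
The first two properties hold for small $\tau$, because $\beta=o(\tau)$. For the third, assume $x>0$ by symmetry, and let $\Delta=\sum\psi(x')-\psi(x)$. By (4),
$$\mathrm E\Delta=\beta\,[\mathrm Eq(x+Z)-q(x)]/x .$$
The bracket is continuous. At $x=0$ it is at most $2\mathrm E|Z|+6/\sqrt2-6<0$. As $x\to\infty$ it is asymptotic to $-(\sqrt e-1)e^{-x}$. So it is negative outside a fixed interval $[x_0,x_1]\subset(0,\infty)$, and there Jensen's inequality gives $\mathrm Ee^{-\Delta}\ge1$.

Now let $x\in[x_0,x_1]$, where $\mathrm E\Delta\le C_0\beta$. We claim that, for a constant $c_0>0$,
$$\mathrm P(\text{some child has }|x'|\le\delta)\ge c_0\delta^2,\qquad0<\delta\le1.\tag{5}$$
Let $\gamma(s)=xs+g(s)$. By stationarity of $g$, the probability that $\gamma$ takes a given value at a point where $|\dot\gamma|\le\delta$ does not depend on that value. For large $C_1$, the event
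$$E=\{\dot g(0)<-x_1,\ \dot g(2)>1,\ |g|\vee|\ddot g|\le C_1\text{ on }[0,2]\}$$
has positive probability. On $E$ we have $\delta/2\le\dot\gamma\le\delta$ on a subinterval of $[0,2]$ of length at least $\delta/(2C_1)$. Its image under $\gamma$ has length at least $\delta^2/(4C_1)$ and lies in $[-C_1,C_1+2x_1]$. Averaging over the values in this range proves (5).

For small $\tau$ we have $\psi(x)\le\sqrt\tau$. If $\sqrt\tau\le r\le1$, a child with $|x'|\le\tau/(2r)$ then forces $\Delta\ge r$. By (5),
$$\mathrm E(\Delta_+\wedge1)^2\ge\int_{\sqrt\tau}^12r\,\frac{c_0\tau^2}{4r^2}\,dr=\frac{c_0}4\tau^2\log\frac1\tau .$$
Since $e^{-\Delta}\ge1-\Delta+(\Delta_+\wedge1)^2/3$, the choice $c_*=c_0/(12C_0)$ gives $\mathrm Ee^{-\Delta}\ge1$. ∎

Let $G_1,\dots,G_n$ be independent copies of $G$, independent of $z_0$, with derivatives $g_k$. Put $b=n^{50}$, $\omega_k=b^k$ and $v=\kappa^{-2}-\kappa_0^{-2}$. Define
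$$X(t)=z_0(t)+\varepsilon\sum_{k=1}^n\frac{G_k(\omega_kt)}{\omega_k^2},\qquad f_k(t)=\dot z_0(t)+\varepsilon\sum_{j=1}^k\frac{g_j(\omega_jt)}{\omega_j},$$
so that $\dot X=f_n$. Let $N_k$ be the number of zeros of $f_k$ in $[0,L]$. Let $M_0$ be the sum of $1/|\dot f_0|$ over the zeros of $f_0$ there.

**Lemma 9.** *Let $n\to\infty$ with $n\varepsilon^2\le2v$ and $1\le L\le n^2$, and let $\tau,\beta$ be as in Lemma 8. Then*
$$\mathrm Ee^{-\beta N_n}\ge\mathrm Ee^{-\beta N_0-2\tau\varepsilon M_0}-O(1/n).$$
*Moreover, with probability tending to one, each zero of $f_0$ in $[0,L]$ has its own zero of $f_n$ within $n^{-8}$, crossed in the same direction.*

*Proof.* (1) *A regular event.* Put $\eta=n^{-6}$. Let $\Omega$ be the event that, for all $k\le n$:

- (a) $z_0$ on $[0,L]$ and $G_k$ on $[0,\omega_kL]$ are bounded by $n$, together with their first three derivatives;
- (b) $\max(\omega_k|f_k|,|\dot f_k|)>\eta$ throughout $[0,L]$;
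- (c) $N_k\le n^5$;
- (d) $|f_0(0)|\wedge|f_0(L)|\ge n^{-2}$.

Condition (a) involves $e^{O(n\log n)}$ unit intervals. By the Borell–TIS inequality, it fails on each with probability $O(e^{-c'n^2})$ for some $c'>0$. For large $n$ it implies, on $[0,L]$,
$$|\dot f_k|\le n^2,\qquad|\ddot f_k|\le n\omega_k,\qquad|f_k-f_{k-1}|\le n/\omega_k,\qquad|f_k-f_0|\le n/b.\tag{6}$$

Suppose (a) holds and (b) fails for some $k$. Then the set where $\omega_k|f_k|\le2\eta$ and $|\dot f_k|\le2\eta$ has measure at least $\eta/(n\omega_k)$. Its expected measure is at most $3L\eta^2/\omega_k$, because $f_k(t)$ and $\dot f_k(t)$ are independent with variances at least one. Summed over $k$, the probability of this failure is $O(Ln^2\eta)=O(n^{-2})$.

Since $\mathrm EN_k=O(L)$, Markov's inequality gives the same bound for (c), and it is immediate for (d). Thus $\mathrm P(\Omega^c)=O(n^{-2})$.

On $\Omega$, every $|f_k|$ is at least $n^{-2}/2$ at $0$ and $L$, so its zeros are at least $n^{-4}/2$ from these endpoints. By (b), (6) and Rolle's theorem, the zeros of $f_k$ are more than $n^{-7}/\omega_k$ apart.

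(2) *One generation.* Work on $\Omega$ and fix $k\ge1$. Let $t_i$ be the zeros of $f_{k-1}$ and $x_i$ their slopes. The windows $|t-t_i|\le n^8/\omega_k$ lie in $[0,L]$ and are more than $1/\omega_k$ apart.

Every zero of $f_k$ lies in a window. Indeed, at such a zero $|f_{k-1}|\le n/\omega_k<\eta/\omega_{k-1}$. Move in the direction in which $|f_{k-1}|$ decreases. By (b) the slope stays above $\eta$ in modulus, so a zero is reached within $n^7/\omega_k$. An endpoint cannot be reached first, since $|f_{k-1}|$ is larger there.

For $|s|\le n^8$ put
$$P_i(s)=\omega_kf_k(t_i+s/\omega_k),\qquad Q_i(s)=x_is+\varepsilon g_k(\omega_kt_i+s).$$
By (6) and Taylor's formula, $|\ddot P_i|\le n$, and both $|P_i-Q_i|$ and $|\dot P_i-\dot Q_i|$ are at most $n^{17}/b=n^{-33}$. Also $|P_i(\pm n^8)|\ge n^2-n-1>\eta$.

By (b), on each component of $\{|P_i|\le\eta\}$ the function $P_i$ runs monotonically between $-\eta$ and $\eta$, with $|\dot P_i|>\eta$. So $P_i$ and $Q_i$ each have exactly one zero in every component and none elsewhere. Paired zeros differ by at most $n^{-27}$. Their slopes differ by at most $2n^{-26}$, have the same sign, and exceed $\eta/2$ in modulus.

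Define
$$\Psi_k=\sum_{t\in[0,L]:\,f_k(t)=0}\psi\big(\dot f_k(t)/\varepsilon\big),\qquad\hat\Psi_k=\sum_i\ \sum_{|s|\le n^8:\,Q_i(s)=0}\psi\big(\dot Q_i(s)/\varepsilon\big).$$
By the bound on $\dot\psi$, paired terms differ by at most $8\varepsilon n^{-14}$. By (c), $|\Psi_k-\hat\Psi_k|\le n^{-9}$ on $\Omega$.

(3) *Iteration.* Let $E_k\supset\Omega$ be the event that the windows are more than $1/\omega_k$ apart. It depends only on $f_{k-1}$. Given $f_{k-1}$, on $E_k$, the windows carry independent copies of $g$. The inner sum in $\hat\Psi_k$ is then distributed as a sum over some of the children of $x_i/\varepsilon$. Since $\psi\ge0$, Lemma 8 gives
$$\mathrm E\big[e^{-\hat\Psi_k}\mid f_{k-1}\big]\ge e^{-\Psi_{k-1}}\quad\text{on }E_k.$$
Hence $\mathrm Ee^{-\Psi_k}\ge\mathrm Ee^{-\Psi_{k-1}}-n^{-9}-2\mathrm P(\Omega^c)$. Sum over $k$, and use $\Psi_n\ge\beta N_n$ and $\Psi_0\le\beta N_0+2\tau\varepsilon M_0$. This proves the inequality.

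(4) *Persistence.* On $\Omega$, the intervals of radius $n^{-8}$ around the zeros of $f_0$ are disjoint, and $|\dot f_0|\ge\eta/2$ on them. At their ends $|f_0|\ge n^{-14}/2>|f_n-f_0|$. So $f_n$ changes sign across each of them as $f_0$ does. ∎

*Proof of Theorem 2(ii).* Let $n$ be the largest integer with $101n\log n\le cL$. The spectral moments of $X$ are
$$\lambda_0=1+\varepsilon^2\operatorname{var}(G)\sum_{k=1}^nb^{-4k},\quad\lambda_2=1+\varepsilon^2\operatorname{var}(g)\sum_{k=1}^nb^{-2k},\quad\lambda_4=\kappa_0^{-2}+n\varepsilon^2 .$$
By continuity we can choose $\varepsilon$ with $\lambda_0\lambda_4/\lambda_2^2=\kappa^{-2}$ and $n\varepsilon^2\to v$. Put
$$z_L(t)=\lambda_0^{-1/2}X(rt),\qquad r=\sqrt{\lambda_0/\lambda_2}.$$
For large $L$ we have $1-b^{-2}\le r\le1$. The process $z_L$ has the prescribed three moments, range at most $R_0/r\le R$, and sixth moment $O(b^{2n})\le e^{cL}$.

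On $\Omega$ we have $|X-z_0|\le n/b^2$, and all critical points of $X$ in $[0,L]$ lie in $(0,rL)$. The two closeness statements now follow from (a) and step (4). Since maxima and minima alternate, $\tilde m\le(N_n+1)/2$.

Fix $T>0$ and take $\tau=T/(\varepsilon L)$. Then $\tau\to0$, $\log(1/\tau)\sim\frac12\log n$, and
$$\beta L\to\beta_\infty=KcT^2,\qquad K=c_*/(202v).$$
The ergodic theorem and the Kac–Rice formula for the fixed process $z_0$ give $N_0/L\to2\nu_0$ and $M_0/L\to\phi(0)<1/2$. By Lemma 9,
$$\liminf\mathrm Ee^{-\beta N_n}\ge e^{-2\nu_0\beta_\infty-T}.$$
Let $p_L=\mathrm P\{N_n>(2\nu_0+\delta)L\}$. Since $N_n\ge N_0$ with probability tending to one,
$$\mathrm Ee^{-\beta N_n}\le e^{-2\nu_0\beta_\infty}\big[1-p_L(1-e^{-\beta_\infty\delta})\big]+o(1).$$
Together these give $\limsup p_L\le(1-e^{-T})/(1-e^{-\beta_\infty\delta})$, which implies (2). ∎

### 4.3. Control of FWER

Let $Y_L=\nu LF_\kappa(\max_{[0,L]}z)$. Since $\mathrm EW_L=1$, every sequence of noises has a subsequence along which $(W_L,Y_L)$ converges in law in $[0,\infty)\times[0,\infty]$.

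**Lemma 10.** *For noises in $\mathcal N(\kappa,R,\infty)$ and $L\to\infty$, any such limit $(W,Y)$ has independent coordinates, with $W\ge\kappa$, $\mathrm EW\le1$ and $\mathrm P(Y\ge x)\ge e^{-x}$.*

*Proof.* Fatou's lemma gives $\mathrm EW\le1$. Lemma 7 with $f=z$ does not involve $\lambda_6$, so $z$ has $L/\pi+o_P(L)$ zeros. A local maximum lies between each upcrossing of zero and the next downcrossing. Hence $W\ge\kappa$.

Fix $x,\theta>0$ and define $u$ by $\nu LF_\kappa(u)=x$. By (1), $Le^{-u^2/2}/(2\pi)\to x$. Divide $[0,L]$ into $k=\lfloor\sqrt L\rfloor$ equal blocks, each followed by a gap of length $R$. The gaps contribute $o_P(1)$ to $W_L$. By Rice's bound, they contain an exceedance of $u$ with probability $o(1)$.

Let $U$ be the contribution of the first block to $W_L$, and let $E$ be the event that $z$ exceeds $u$ there. The blocks are independent, so
$$\mathrm E[e^{-\theta W_L};Y_L\ge x]=\Big\{1-\mathrm E(1-e^{-\theta U})-\mathrm P(E)+\mathrm E[1-e^{-\theta U};E]\Big\}^k+o(1).\tag{7}$$
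Here $k\mathrm E(1-e^{-\theta U})\le\theta$, and $k\mathrm P(E)\le x+o(1)$ by Rice's bound.

To bound the last term in braces, cover the block by $O(\sqrt L)$ cells of length $R$. Let $n_i$ be the number of maxima in cell $i$, and $E_j$ the event of an exceedance in cell $j$. If $|i-j|\ge2$, independence gives $\mathrm E[n_i;E_j]=O(1/L)$.

Otherwise, apply the Kac–Rice formula with the weight $\min(1,\sup_{\text{cell }j}|z|/u)$. Conditioning on $\dot z(t)=0$ keeps means zero and does not increase variances. The supremum therefore has conditional $L^2$ norm at most $1+R$, and $\mathrm E[n_i;E_j]=O(1/u)$.

Summing gives $k\mathrm E[U;E]=O(L^{-1/2}+1/u)\to0$. So (7) equals $\mathrm Ee^{-\theta W_L}\,\mathrm P(Y_L\ge x)+o(1)$, and $\mathrm P(Y_L\ge x)=e^{-k\mathrm P(E)}+o(1)$. The remaining claims follow. ∎

*Proof of Theorem 3.* A Bonferroni rejection implies $W_LY_L<\alpha$. The converse can fail only if the global maximum is at an endpoint. Because $W\ge\kappa$, this failure requires, up to an event of vanishing probability, that $z(0)$ or $z(L)$ exceed a level tending to infinity. Thus $\mathrm{FWER}=\mathrm P(W_LY_L<\alpha)+o(1)$. Along a convergent subsequence, Lemma 10 gives
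$$\limsup\mathrm{FWER}\le\mathrm E\big(1-e^{-\alpha/W}\big).\tag{8}$$
Part (i) follows, since $W\ge\kappa$ always, and $W=1$ when $\log\Lambda_L=o(L)$.

The processes of Theorem 2(ii) are within $1/L$ of $z_0$. The limit law for the maximum of $z_0$ then shows that $Y$ is standard exponential. For these processes the FWER therefore converges to the right side of (8). With (3), this gives (iii).

For (ii), pass to a subsequence with $\log\Lambda_L\ge cL$, and use (2) with $\nu_0+\delta<\nu$. Then $\mathrm P(W<1)>0$. Since $1/w>2-w$ for $w\ne1$ and $\mathrm EW\le1$, we get $\mathrm E(1/W)>1$. The right side of (8) is asymptotic to $\alpha\mathrm E(1/W)$ as $\alpha\to0$. ∎

### 4.4. Control of FDR

**Lemma 11.** *Assume (C2) and fix $u$. Uniformly over $\mathcal N(\kappa,R,\infty)$, the support of $\mu$ contains $J+o_P(L)$ local maxima of $y$. All but $o_P(L)$ of them exceed $u$ and lie in $\bigcup_j(\tau_j+S)$.*

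*Proof.* By the Kac–Rice formula, the mean number of maxima in the support of a peak of amplitude $a$ is at most
$$\int_0^B\big[\kappa^{-1}+a(\ddot h)_-\big]\phi(a\dot h)\,dt .$$
The first term contributes $o(1)$ by dominated convergence. The second vanishes near $0$ and $B$. It contributes at most 1 on a neighborhood of $t_*$ where $\ddot h<0$, and $o(1)$ on the remaining set, where $|\dot h|$ is bounded below.

Choose $\delta>0$ with $t_*\pm\delta\in S$. With probability tending to one, $y(\tau_j+t_*)$ exceeds $u$ and both values $y(\tau_j+t_*\pm\delta)$. Then $\tau_j+S$ contains a maximum above $u$. Markov's inequality, applied to the peaks where this fails and to the surplus maxima, completes the proof. ∎

*Proof of Theorem 4.* Put $\pi_0=1-AB$. Let $V(u)$ count the maxima above $u$ outside the support of $\mu$.

(i) Take any sequence of noises in the classes. By Lemma 7, $V(u)/L\to\pi_0\nu F_\kappa(u)$ in probability for each $u\in[-\infty,\infty)$. By monotonicity the convergence is uniform in $u$. Lemma 11 gives $\tilde m/L\to\pi_0\nu+A$. Applied with $F_\kappa(u)<\alpha A/(\pi_0\nu+A)$, it also gives $D\ge AL-o_P(L)$. Every rejected $p$-value is below $\alpha D/\tilde m$, so
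$$\mathrm{FDP}\le\frac{\pi_0\nu L\,\alpha D/\tilde m+o_P(L)}D=\frac{\alpha\pi_0\nu}{\pi_0\nu+A}+o_P(1).$$
The limit is strictly less than $\alpha$.

(ii) Choose $\theta'\in(\theta,1)$ and $\delta>0$ with $\kappa/\kappa_0<\alpha\nu_0/[\theta'(\nu_0+\delta)]$. Define $u$ by
$$\pi_0\nu_0F_{\kappa_0}(u)=\frac{\theta'A}{1-\theta'}.$$
As $A\to0$ we have $u\to\infty$, and $F_\kappa(u)/F_{\kappa_0}(u)\to\kappa/\kappa_0$ by (1). So, for every small $A$,
$$F_\kappa(u)<\frac{\alpha\pi_0\nu_0F_{\kappa_0}(u)}{\theta'(\nu_0+\delta+A)}=\alpha\,\frac{A/(1-\theta')}{\nu_0+\delta+A}.\tag{9}$$

Fix such an $A$ and use the noise $z_L$ of Theorem 2(ii). Apply Lemma 7 to the maxima of $z_0$ above $u+1/L$ that lie farther than $1/L$ from the support of $\mu$. Their partners for $z_L$ give $V(u)\ge\theta'AL/(1-\theta')-o_P(L)$. By Lemma 11, at least $AL/(1-\theta')-o_P(L)$ maxima of $y$ exceed $u$.

Let $E$ be the event that $z_L$ has at most $(\nu_0+\delta)L$ maxima. On $E$ we have $\tilde m\le(\nu_0+\delta+A)L+o_P(L)$. By (9), outside an event of vanishing probability, BH then rejects all maxima above $u$. At most $AL+o_P(L)$ discoveries are true, so $\mathrm{FDP}\ge\theta'-o_P(1)$ on $E$.

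By (2), $\liminf\mathrm P(E)>0$ along any subsequence with $\log\Lambda_L\ge cL$. By (3), we can have $\mathrm P(E)\to1$ when $(\log\Lambda_L)/L\to\infty$. ∎

### 4.5. Higher dimensions

*Proof of Theorem 6.* BH rejects whenever Bonferroni does, so it suffices to treat Bonferroni. Let $z_0,G,G_1,G_2,\dots$ now be independent copies of white noise on $\mathbb R^d$ convolved with a compactly supported radial $C^\infty$ function, with unit variance. Let $p$ be the density of $\nabla z_0(0)$ at zero, and let $\nu_*$ be the intensity of critical points of $z_0$.

(1) *A mismatched calibration.* For $v\ge0$ put $H=\nabla^2z_0(0)+\sqrt v\,\nabla^2G(0)$ and
$$I_v(u)=p\,\mathrm E\big[|\det H|;\ H\prec0,\ z_0(0)>u\big].$$
Then $I_v(-\infty)=(1+v)^{d/2}I_0(-\infty)$. Given $z_0(0)=x$, the matrix $H$ is $-x$ times a positive multiple of the identity that does not depend on $v$, plus a Gaussian matrix whose law does not depend on $x$. Hence $I_v(u)/I_0(u)\to1$ as $u\to\infty$.

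Give the maxima of $z_0$ the $p$-values $I_v(\cdot)/I_v(-\infty)$. By the limit law of the maximum, one of them in $[0,L]^d$ is below $\alpha/(2\nu_*L^d)$ with probability tending to $1-\exp[-\alpha I_v(-\infty)/(2\nu_*)]$. Fix $v$ and then $L$ so that, with probability greater than $1-\zeta$, this happens and $z_0$ has at most $2\nu_*L^d$ critical points in the cube.

Now put $\varepsilon=\sqrt{v/n}$ and $z=z_0+\varepsilon\sum_{k=1}^n\omega_k^{-2}G_k(\omega_k\,\cdot)$. As the frequencies grow, $z\to z_0$ uniformly on the cube in probability, so the local maxima of $z_0$ persist with nearly the same heights. By the Kac–Rice formula, the Palm tail of $z$ converges to $I_v(\cdot)/I_v(-\infty)$. It remains to choose $n$ and the frequencies so that, with probability arbitrarily close to one, $z$ and $z_0$ have equally many critical points.

(2) *The branching limit.* Define the children of an invertible symmetric matrix $H$ to be the matrices $H+\varepsilon\nabla^2G(s)$ at the zeros of $Hs+\varepsilon\nabla G(s)$. Almost surely $\nabla G(s)=O(\sqrt{\log|s|})$ at infinity and the zeros are nondegenerate. The children are therefore finite in number, and stable under small changes of $H$ and uniformly $C^1$-small changes of the map.

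Let $X$ be a smooth function whose critical points $t_i$ in the cube are interior and nondegenerate. Add $\varepsilon\omega^{-2}G(\omega\,\cdot)$ to it. The gradient changes by $O_P(\sqrt{\log\omega}/\omega)$, so with probability tending to one all new critical points have the form $t_i+s/\omega$ with $|s|\le\log\omega$. In these coordinates, $\omega$ times the new gradient equals
$$\nabla^2X(t_i)s+\varepsilon\nabla G(\omega t_i+s)$$
up to a $C^1$ error of $O(\log^2\omega/\omega)$. Different windows are independent for large $\omega$.

So the list of Hessians converges in law to the list of children of the $\nabla^2X(t_i)$, and this law is continuous in the parents. Let $\omega_n,\dots,\omega_1$ tend to infinity in that order. Jointly with $z_0$, the Hessians of $z$ converge to generation $n$ of the branching process started from those of $z_0$.

(3) *Splitting is rare.* The map $Hs+\varepsilon\nabla G(s)$ is properly homotopic to $Hs$. By invariance of degree, the signs of the children's determinants sum to the sign of $\det H$. So $H$ has exactly one child unless some child has the opposite sign.

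Let $H_k=\nabla^2z_0(0)+\varepsilon\sum_{j\le k}\nabla^2G_j(0)$, and let $\sigma$ be the first $k$ at which $\det H_k$ changes sign. Formula (4) holds with determinants in place of slopes. Iterating it, the expected number of first sign changes in generations up to $n$ is
$$L^dp\,\mathrm E\big[|\det H_\sigma|;\sigma\le n\big]\le L^dp\Big(\sum_{k=1}^n\mathrm E|\det H_k-\det H_{k-1}|^4\Big)^{1/4}=O(n^{-1/4}).$$
Choosing $n$ large, and then the frequencies, completes the proof. ∎
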